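# A Devil's Staircase in the Long-Term Impact of Performative Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsoy, Kirev, Rahimi and Konstantinov (2025) give closed formulas for the long-term bias and mean shift of performative risk minimization (PRM) when a binary outcome responds linearly to predictions. We study how far such formulas extend to independent groups that the model provider cannot perfectly tell apart. They extend whenever the total strength of performativity is below 1/2, and this constant is sharp. Above it, an arbitrarily small minority can turn both impact measures into devil's staircases, with optimal paths of every period and aperiodic ones. We compute the staircase exactly for every discount factor and initial state, under a condition that allows any number of groups. Its minimax estimation error from $m$ samples is $\Theta(1/\log m)$. Without the condition, finding the sign of either measure is PSPACE-hard.

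## 1 Introduction

People react to the same forecast in different ways. A favorable report on a drug may help most patients at once through the placebo effect, while making a few others gradually less careful. A provider that minimizes performative risk (Perdomo et al., 2020) takes both reactions into account.

Tsoy et al. (2025) study the side effects of this optimization for one homogeneous population. In their slow deployment case, the optimal predictions approach a limit given by a rational function of the parameters, or are pushed to an extreme value. They suggest that the analysis carries over to independent groups when covariates predict membership, since each group can be treated separately.

This is correct when covariates determine membership. Otherwise, members of different groups receive the same prediction. We show that this can change the nature of the solution, even though every group follows the original linear model and the groups never interact.

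**Contributions** Let $S<1$ be the total strength of performativity, defined in Section 3.

- If $S<1/2$, the PRM path converges and the closed formulas extend (Proposition 4.1).
- Our main result (Theorem 5.1) solves the long-term problem when immediate feedback is strong and positive and delayed feedback is negative. The impact is an explicit devil's staircase. This occurs for $S$ arbitrarily close to $1/2$ and for arbitrarily accurate covariates (Corollary 5.2).
- If delayed feedback has mixed signs, finding the sign of the impact is PSPACE-hard (Theorem 5.3).
- In the staircase regime, the impact can be estimated uniformly, but only at a logarithmic rate (Theorem 5.4).

## 2 Related Work

**Performative Prediction** Brown et al. (2022) prove that retraining converges in stateful environments, including one with slowly responding groups. Izzo et al. (2022) optimize the long-run loss of a fixed model. Piliouras and Yu (2023) and Mahrous and Di Pietro (2026) study the instability of multi-agent learning, and Anagnostides et al. (2026) prove PPAD-hardness of finding stable points. In our model retraining always converges. The complexity belongs to the optimal path of a single informed provider.

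**Devil's Staircases** The closest mathematical results concern one-dimensional lattice gases with convex repulsion. Their ground states are as evenly spaced as possible (Hubbard, 1978; Pokrovsky and Uimin, 1978), and their density is a devil's staircase (Bak and Bruinsma, 1982). Hajek (1985) proves a related result for queues. These objectives are undiscounted. The same sequences arise from threshold rules with a scalar state (Nagumo and Sato, 1972; Laurent and Nogueira, 2018), including optimal rules for discounted problems (Dance and Silander, 2019).

Theorem 5.1 handles discounting together with a state of any dimension, and proves attraction from every initial state. To our knowledge, this is new. Its interval lengths reduce to those of Bak and Bruinsma as the discount factor tends to one. We adapt two classical ideas: decomposing a convex kernel into triangular kernels, and comparing minimizers through pointwise minima, as in Aubry–Mather theory (Aubry and Le Daeron, 1983).

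**Hardness of Long-Run Behavior** Löfberg (2026) proves that stability of linear model predictive control is undecidable. Our setting is much more restricted, with one scalar control, a fixed loss and diagonal dynamics. Our reduction uses the known idea of running a network inside one threshold recurrence (see Cosnard et al., 1992; Joshi et al., 2025).

## 3 Model

### 3.1 Instance of the Performative Problem

**Distribution and Response** There are finitely many groups, with weights $w_g>0$ summing to one. Outcomes take values $\pm1/2$, and group $g$ has mean $p_t^g$. All groups receive the prediction $\theta_t\in[-1/2,1/2]$ and respond as in Tsoy et al.:
$$p^g_{t+1}=\alpha_g\theta_t+\beta_gp_t^g+(1-|\alpha_g|-\beta_g)\pi_g,\qquad \beta_g=(1-|\alpha_g|)\lambda_g. \tag{1}$$
Here $\alpha_g\in(-1,1)$ is the feedback, $\lambda_g\in[0,1)$ is the friction, and $\pi_g\in[-1/2,1/2]$ is the equilibrium without performativity. The pooled mean is $p_t=\sum_gw_gp_t^g$.

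**Loss** We use slow deployment and squared loss. For $\gamma\in(0,1)$, a *PRM path* minimizes
$$R(\theta)=\sum_{t\ge0}\gamma^t\left(\tfrac14+\theta_t^2-2\theta_tp_{t+1}\right).$$

**Covariates** Suppose each client has a fixed covariate $x$ and responds to the prediction made for $x$. The objective then splits over $x$, and each part is the problem above with $w_g=\Pr(g\mid x)$. A membership error of $\varepsilon$ thus corresponds to a minority of weight $\varepsilon$.

**Notation** With $0^0=1$, put
$$k_j=\sum_gw_g\alpha_g\beta_g^j,\qquad K=\sum_{j\ge0}k_j,\qquad K_\gamma=\sum_{j\ge0}\gamma^jk_j,\qquad S=\sum_g\frac{w_g|\alpha_g|}{1-\beta_g},$$
$$c_g=\frac{(1-|\alpha_g|-\beta_g)\pi_g}{1-\beta_g},\qquad c=\sum_gw_gc_g,\qquad \bar\pi=\sum_gw_g\pi_g.$$
We have $\sum_j|k_j|\le S<1$. If all $\pi_g$ equal $\pi$, then $c=(1-S)\pi$.

### 3.2 Measuring the Impact of PRM

Following Tsoy et al., the *bias* is $\theta_t-p_{t+1}$. The *mean shift* is $p_t$ minus the mean that would arise if all $\alpha_g$ were zero. Since paths may not converge, we take long-run time averages. If the predictions have time average $\bar\theta$, averaging (1) gives
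$$\mathrm{bias}_\infty=(1-K)\bar\theta-c,\qquad \mathrm{shift}_\infty=K\bar\theta+c-\bar\pi. \tag{2}$$
The *naive path* is $\theta_t=p_t$.

## 4 Weak Performativity

**Proposition 4.1** (Proof in Appendix A.2). *The naive path always converges to $c/(1-K)$. If $S<1/2$, the PRM path is unique and converges to*
$$\theta_\infty=\operatorname{clip}\Big(\frac{c}{1-K-K_\gamma},-\frac12,\frac12\Big).$$

For one group and no clipping, this is the limit in Theorem 5.1 of Tsoy et al.

## 5 Strong Performativity

### 5.1 Perfect Information

#### 5.1.1 Negative Delayed Feedback

Write $[n]=1+\gamma+\dots+\gamma^{n-1}$, and for $n\ge2$ define
$$C_n=-\sum_gw_g\alpha_g\beta_g^{n-1}(1-\beta_g)(1-\gamma\beta_g).$$
We assume
$$k_0>\tfrac12\qquad\text{and}\qquad C_2>C_3>C_4>\cdots. \tag{A}$$
The $C_n$ tend to zero exponentially, so (A) makes them positive.

The second part of (A) holds if some group has friction and all groups with friction have negative feedback. It also tolerates friction under positive feedback. For two groups with $\alpha_1>0>\alpha_2$, it holds on the open set
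$$\beta_1<\beta_2,\qquad w_1\alpha_1\psi(\beta_1)<w_2|\alpha_2|\psi(\beta_2),\qquad\text{where }\psi(\beta)=\beta(1-\beta)^2(1-\gamma\beta).$$

Define
$$c_*=\frac12\sum_{n\ge2}(n-1)[n]C_n,\qquad H(x)=-c_*+\sum_{n\ge2}[n]C_n\lfloor nx\rfloor\quad(0\le x<1),$$
and let $\rho(c)=\sup\{x:H(x)\le c\}$, with $\sup\emptyset=0$.

**Theorem 5.1** (Proof in Appendix A.3). *Assume (A). The following hold for all initial means and every PRM path.*

1. *The function $\rho$ is continuous and nondecreasing, with $\rho=0$ for $c\le-c_*$ and $\rho=1$ for $c\ge c_*$. It equals each reduced fraction $a/q\in(0,1)$ on an interval $I_{a/q}$ of length*
$$\sum_{i\ge1}[iq]\,C_{iq}>0.$$
*The rest of $(-c_*,c_*)$ is uncountable and has Hausdorff dimension zero.*
2. *Every prediction is $\pm1/2$, and $\bar\theta=\rho(c)-1/2$.*
3. *If $c$ is interior to $I_{a/q}$, there is a $\phi$ such that for all large $t$*
$$\theta_t+\tfrac12=\lfloor at/q+\phi\rfloor-\lfloor a(t-1)/q+\phi\rfloor.$$
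*This cycle has least period $q$. If $\rho(c)$ is irrational, the path is not eventually periodic.*

**Long-Term Bias and Shift** By (2),
$$\mathrm{bias}^*_\infty=(1-K)\big(\rho(c)-\tfrac12\big)-c,\qquad \mathrm{shift}^*_\infty=K\big(\rho(c)-\tfrac12\big)+c-\bar\pi. \tag{3}$$
Here $0<K<1$, because $k_0>1/2$ and $\sum_j|k_j|<1$. Each measure is therefore an affine function plus a nonzero multiple of a devil's staircase. Neither is absolutely continuous in $c$, so no finite list of rational formulas describes them. Since $\rho'=0$ almost everywhere, a first-order sensitivity analysis misses all the variation of the average prediction.

**Comparison with Naive Path** In the same populations, the naive path converges, has zero long-term bias, and has a shift that is linear in the $\pi_g$.

**Corollary 5.2.** *For every $\gamma\in(0,1)$, $s>1/2$ and $\varepsilon>0$, there are two groups with $S<s$ and $w_2<\varepsilon$ for which the whole staircase is traversed as their common equilibrium $\pi$ ranges over $(-1/2,1/2)$. In particular, the constant $1/2$ in Proposition 4.1 is optimal.*

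*Proof.* Take $1/2<\alpha_1<\min(s,1)$, $\lambda_1=0$, and any $\alpha_2<0$ and $\lambda_2>0$. As $w_2\to0$, we have $k_0,S\to\alpha_1$ and $c_*\to0$. Thus (A) and $c_*<(1-S)/2$ hold for small $w_2$. ∎

#### 5.1.2 Mixed Delayed Feedback

Some restriction such as (A) is needed for an efficient description.

**Theorem 5.3** (Proof in Appendix A.4). *Fix rationals $\gamma\in(0,1)$, $s\in(1/2,1)$ and $\varepsilon>0$. The input is a population with rational parameters and initial means, with $S\le s$ and one group of weight at least $1-\varepsilon$. It is PSPACE-hard to distinguish the following cases:*

- *every PRM path has long-term bias and shift at least $(1-s)/8$;*
- *every PRM path has long-term bias and shift at most $-(1-s)/8$.*

### 5.2 Imperfect Information

As in the unknown-mean setting of Tsoy et al., let $p_0^g=\pi_g=\pi$ for all $g$, with only $\pi\in[-1/2,1/2]$ unknown. The provider may deploy any predictions, and draws $m$ outcomes from the pooled distribution at times of its choice.

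**Theorem 5.4** (Proof in Appendix A.5). *Assume (A) and $c_*<(1-S)/2$. The minimax expected absolute error for estimating either quantity in (3) is $\Theta(1/\log m)$.*

The plug-in estimator attains this rate, and adaptive experiments do not improve it. For $S<1/2$, Proposition 4.1 makes both measures Lipschitz in $\pi$, so the error is $O(m^{-1/2})$.

## 6 Discussion and Future Work

**Case study: drug efficacy** Suppose three quarters of the patients show an immediate placebo effect ($\alpha_1=0.8$, $\lambda_1=0$), and the rest slowly grow complacent ($\alpha_2=-0.2$, $\lambda_2=0.8$). For $\gamma=0.9$ and a common $\pi$, the staircase covers approximately $|\pi|<0.30$. Throughout this range, PRM keeps switching between announcing that the drug always works and that it never does. The two-period cycle accounts for only about 15% of the range.

**Limitations and future work** The staircase narrows in proportion to the minority's weight, although its height does not shrink. Our statements concern exact minimizers, and Theorem 5.3 uses exponentially small feedback coefficients. We do not treat rapid deployment or the intermediate regime $k_0\le1/2\le S$. It would be interesting to know which cycles survive there.

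## References

- Anagnostides, Chauhan, Panageas, Sandholm, Yan (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- Aubry, Le Daeron (1983). The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8.
- Bak, Bruinsma (1982). One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49.
- Brown, Hod, Kalemaj (2022). Performative prediction in a stateful world. *AISTATS*.
- Cosnard, Tchuente, Tindo (1992). Sequences generated by neuronal automata with memory. *Complex Systems* 6.
- Dance, Silander (2019). Optimal policies for observing time series and related restless bandit problems. *JMLR* 20.
- Hajek (1985). Extremal splittings of point processes. *Math. Oper. Res.* 10.
- Hubbard (1978). Generalized Wigner lattices in one dimension and some applications to TCNQ salts. *Phys. Rev. B* 17.
- Izzo, Zou, Ying (2022). How to learn when data gradually reacts to your model. *AISTATS*.
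- Joshi et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- Laurent, Nogueira (2018). Rotation number of contracted rotations. *J. Mod. Dyn.* 12.
- Löfberg (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.
- Mahrous, Di Pietro (2026). The reflexivity threshold. arXiv:2610.29577.
- Nagumo, Sato (1972). On a response characteristic of a mathematical neuron model. *Kybernetik* 10.
- Perdomo, Zrnic, Mendler-Dünner, Hardt (2020). Performative prediction. *ICML*.
- Piliouras, Yu (2023). Multi-agent performative prediction: from global stability and optimality to chaos. *EC*.
- Pokrovsky, Uimin (1978). On the properties of monolayers of adsorbed atoms. *J. Phys. C* 11.
- Tsoy, Kirev, Rahimi, Konstantinov (2025). On the impact of performative risk minimization for binary random variables. *ICML*. arXiv:2502.02331.

# Supplementary Material

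## A Proofs

### A.1 Preliminaries

The objective is jointly continuous in the initial means and the path, in the product topology. Hence PRM paths exist, and limits of PRM paths are PRM paths for the limiting initial means. Every tail of a PRM path is a PRM path from the state it has reached.

A *past* is any sequence $(\theta_t)_{t<0}$ in $[-1/2,1/2]$. It *generates* the state $\tilde p^g=c_g+\alpha_g\sum_{i\ge0}\beta_g^i\theta_{-1-i}$. Equation (1) reads $p^g_{t+1}-c_g=\alpha_g\theta_t+\beta_g(p^g_t-c_g)$. So, for any choice of past,
$$p_{t+1}=c+e_t+\sum_{j\ge0}k_j\theta_{t-j},\qquad e_t=\sum_gw_g\beta_g^{t+1}(p_0^g-\tilde p^g). \tag{4}$$
Always $e_t\to0$, and $e_t=0$ if the past generates the initial state.

The terms of $R$ that involve $\theta_t$ are
$$\gamma^t\big[(1-2k_0)\theta_t^2-2F_t\theta_t\big],\qquad F_t=c+e_t+\sum_{j\ge1}k_j(\theta_{t-j}+\gamma^j\theta_{t+j}). \tag{5}$$
If $k_0>1/2$, this is strictly concave in $\theta_t$. Every PRM path then has $\theta_t=u_t-1/2$ with $u_t\in\{0,1\}$, and $\theta_t$ has the sign of $F_t$ whenever $F_t\neq0$.

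### A.2 Proof of Proposition 4.1

For the naive path, let $d=\limsup_t|\theta_t-c/(1-K)|$. Equation (4) gives $d\le Sd$, so $d=0$.

Now let $S<1/2$. Then $1-2k_0>0$ and $\eta=2\sum_{j\ge1}|k_j|/(1-2k_0)<1$. By (5), a PRM path satisfies $\theta_t=\operatorname{clip}(F_t/(1-2k_0))$. The right side is an $\eta$-contraction in the supremum norm, which proves uniqueness.

Since $1-K-K_\gamma>0$, the stated limit satisfies
$$\theta_\infty=\operatorname{clip}\Big(\frac{c+(K+K_\gamma-2k_0)\theta_\infty}{1-2k_0}\Big).$$
Subtracting gives $\limsup|\theta_t-\theta_\infty|\le\eta\limsup|\theta_t-\theta_\infty|$, so the path converges. ∎

### A.3 Proof of Theorem 5.1

**Part 1.** The function $H$ is right-continuous, with $H(0)=-c_*$ and $H(1-)=c_*$. It jumps by $\sum_i[iq]C_{iq}$ at each reduced fraction $a/q\in(0,1)$, so it is strictly increasing. Its generalized inverse $\rho$ is therefore continuous and onto $[0,1]$, and $I_{a/q}=[H(\tfrac aq-),H(\tfrac aq)]$.

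Every irrational value is attained, so the remaining set is uncountable. Deleting the intervals with $q\le Q$ leaves at most $Q^2$ intervals, of total length at most $\sum_{n>Q}n[n]C_n$. This is exponentially small in $Q$, which gives dimension zero.

For the other parts we rewrite the objective. Given a binary past and path, define *heights* by $N_{-1}=0$ and $N_t-N_{t-1}=u_t$ for $t\in\mathbb Z$. For $x\in(0,1)$ and $\tau\in[0,1]$, put
$$\mu_n=\lfloor nx\rfloor-\tau\mathbf 1\{nx\in\mathbb Z\},\qquad f_n(W)=\binom W2-\mu_nW,\qquad h=(1-\tau)H(x)+\tau H(x-).$$
Since
$$f_n(W+1)-f_n(W)=W-\mu_n, \tag{6}$$
the function $f_n$ is convex, and is minimized over the integers at $\lfloor nx\rfloor$ and $\lceil nx\rceil$. The minimizer is unique if $nx\in\mathbb Z$ and $0<\tau<1$.

**Lemma A.1** (Window identity). *For a fixed binary past and all binary paths,*
$$\frac R2=\mathrm{const}+\sum_{t\ge0}\gamma^t\Big[\sum_{n\ge2}C_nf_n(N_t-N_{t-n})+(h-c-e_t)u_t\Big]. \tag{7}$$

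*Proof.* All sums converge absolutely. Put $J_j=-k_j$ for $j\ge1$. From $\sum_{l\ge1}[l]\beta^{l-1}=1/((1-\beta)(1-\gamma\beta))$ we get
$$J_j=\sum_{n>j}[n-j]C_n.$$
Using $\gamma^j[n-j]=[n]-[j]$, we also get $\sum_j(1+\gamma^j)J_j=2c_*$. Substituting (4) and $\theta_t=u_t-1/2$ into $R$ now gives
$$\frac R2=\mathrm{const}+\sum_{t\ge0}\gamma^tu_t\Big[\sum_{j\ge1}J_ju_{t-j}-c_*-c-e_t\Big].$$

In (7), $\binom{N_t-N_{t-n}}2$ counts pairs of ones in a window of length $n$. For $t\ge0$ and $0\le j<n$, the windows containing both $t-j$ and $t$ have total discount weight $\gamma^t[n-j]$. So $u_tu_{t-j}$ has coefficient $\gamma^tJ_j$ for $j\ge1$. The linear parts of the $f_n$ give $u_t$ the coefficient $-\gamma^t\sum_n[n]C_n\mu_n=-\gamma^t(h+c_*)$. Terms involving only the past are constant, so the two expressions agree. ∎

**Lemma A.2** (Comparison). *Let $N$ be the heights of a PRM path, and let $x\in(0,1)$. If $H(x)>c$, then $N_t-xt$ is bounded above on $t\ge0$. If $H(x-)<c$, it is bounded below.*

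*Proof.* Suppose $H(x)>c$. Use (7) with $\tau=0$ and the all-ones past. Summation by parts turns the last term into $\sum_t\gamma^t\zeta_tN_t$, where
$$\zeta_t=(1-\gamma)(h-c)-e_t+\gamma e_{t+1}.$$
Choose $t_0\ge0$ with $\zeta_t>0$ for all $t\ge t_0$. Let $M_t=\lfloor xt\rfloor+b$, with the integer $b$ so large that $M_t\ge N_t$ for all $t<t_0$. This is possible because $N_t=t+1$ for $t<0$.

Set $N'=\min(N,M)$. Over any window, the increment of $N'$ lies between those of $N$ and $M$. Thus $N'$ describes a binary path with the same past. The increments of $M$ minimize the convex functions $f_n$, so no window term increases when $N$ is replaced by $N'$. The last term strictly decreases unless $N'=N$. Optimality therefore forces $N\le M$.

For the second claim, repeat the argument with $\tau=1$, the all-zeros past, $M_t=\lfloor xt\rfloor-b$ and $N'=\max(N,M)$. ∎

**Part 2.** If $x>\rho(c)$, then $H(x)>c$. If $x<\rho(c)$, then $H(x-)<c$. Lemma A.2 gives $N_t/t\to\rho(c)$.

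**Part 3.** An eventually periodic path has a rational frequency of ones, whose denominator divides the period. It remains to prove that the path enters the stated cycle. Let $c$ be interior to $I_x$, where $x=a/q$, and choose $\tau\in(0,1)$ with $h=c$.

*Step 1: a recurrent limit.* The two-sided limits of shifts $(u_{t+i})_{i}$, along sequences $t\to\infty$, form a nonempty compact shift-invariant set. Choose $v$ in a minimal subset. Every finite block of $v$ then recurs infinitely often in both directions.

By A.1, each tail of $v$ is a PRM path from the state generated by its own past. For these tails, the last term in (7) vanishes.

From now on, $N$ denotes the heights of $v$. By Lemma A.2, $D_t=N_t-xt$ is bounded on $\mathbb Z$. Its values lie in $q^{-1}\mathbb Z$, so it attains its maximum at some $t_1$ and its minimum at some $t_2$. We claim that $\Delta=D_{t_1}-D_{t_2}<1$. Suppose instead that $\Delta\ge1$.

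*Step 2: choosing the extrema.* Define
$$\nu_i=(D_{t_1}-D_{t_1+i})+(D_{t_2+i}-D_{t_2})=\Delta-(D_{t_1+i}-D_{t_2+i}).$$
This is a nonnegative integer. It vanishes exactly when $t_1+i$ is a maximum and $t_2+i$ is a minimum.

Sums of $D_{t_1+i}-D_{t_2+i}$ over intervals telescope and are uniformly bounded. Since $\Delta\ge1$, the integers $\sum_{i=j}^0(\nu_i-1)$ are bounded below over $j\le0$. Let $z$ be the largest minimizing $j$. Then $\nu_z=0$, so we may replace $(t_1,t_2)$ by $(t_1+z,t_2+z)$. After this replacement,
$$Q_l:=\sum_{i=1}^l(\nu_{-i}-1)\ge0\qquad\text{for all }l\ge1.$$
The value $\nu_i$ is a fixed function of the block of $v$ between $t_1+i$ and $t_2+i$. By recurrence, $\nu_{-l}=0$ for some $l\ge1$. Hence the $Q_l$ are not all zero.

*Step 3: two perturbations.* Let $Z=\{i\ge0:\nu_i=0\}$. In the tail starting at $t_1$, lower $N$ by one on $t_1+Z$. Separately, in the tail starting at $t_2$, raise $N$ by one on $t_2+Z$.

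Since $0<x<1$, we have $(v_t,v_{t+1})=(1,0)$ at a maximum of $D$ and $(0,1)$ at a minimum. Both perturbations swap these pairs, so both give binary paths with unchanged pasts. The same observation gives $\nu_{-1}=1$.

Add the two changes in (7). Consider a window with relative endpoints $j<i$, where $i\ge0$ and $i-j\ge2$. Its original counts in the two tails satisfy $W^{(1)}-W^{(2)}=\nu_j-\nu_i$. By (6), it contributes $\gamma^iC_{i-j}$ times
$$\begin{cases}1-\nu_j,& i\in Z,\ j\notin Z,\\ 1-\nu_i,& i\notin Z,\ j\in Z,\\ 0,&\text{otherwise.}\end{cases}$$
All contributions with $j\ge0$ are nonpositive. For the others, pick any number $C_1>C_2$; its value is immaterial because $\nu_{-1}=1$. Summation by parts shows that the contributions with $j<0$ total
$$\sum_{i\in Z}\gamma^i\sum_{l\ge1}C_{i+l}(1-\nu_{-l})=-\sum_{i\in Z}\gamma^i\sum_{l\ge1}(C_{i+l}-C_{i+l+1})Q_l<0.$$
So one perturbation strictly improves a PRM path, a contradiction.

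Thus $\Delta<1$, and $N_t=\lfloor xt+D_{t_1}\rfloor$ for all $t$. That is, $v$ is the stated cycle.

*Step 4: attraction.* Start from any of the $q$ states generated by pasts of $v$. Continuing $v$ minimizes every term in (7), so every PRM path from that state must do so too. As $f_q$ has the unique minimizer $a$, every window of length $q$ contains exactly $a$ ones. The PRM path from that state is therefore unique.

By compactness, there is a $\delta>0$ such that every PRM path starting within $\delta$ of one of these states makes the same first prediction as $v$ does there. Equal predictions contract the supremum distance between states. The original path comes within $\delta$ of such a state, because $v$ is a limit of its shifts. From then on it follows $v$. ∎

### A.4 Proof of Theorem 5.3

**Source problem.** We are given $n$ synchronously updated NOR gates without self-loops, and their initial values. The question is whether gate 1 ever equals one.

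This problem is PSPACE-hard. Take a layered NOR circuit of depth $D\ge2$ for one step of a polynomial-space machine, and identify its output and input layers. Initialize all layers consistently with the initial configuration. In round $r$, the input layer holds configuration number $\lceil r/D\rceil$. Let gate 1 be its acceptance bit.

**A uniform threshold rule.** Put $n_0=n+4$, $\kappa=1/(15n_0)$ and $n_1=(n^2+3)/\kappa$. Add four *clocks*, initially one, and $n_1$ *outputs*, initially zero. Assign signed edges as follows.

- Each clock receives $+1$ edges from the other three clocks.
- Each gate receives $+1$ edges from three clocks and $-1$ edges from its NOR inputs.
- Each output receives $+1$ edges from two clocks and from gate 1.

A node becomes one exactly when its signed input is at least 3. The gates behave as before, and all outputs fire one round after gate 1 does.

**Encoding nodes by times.** Number the nodes $1,\dots,V$. Set $d_i=i+Bi^2+B^2i^3$, where $B=4V^2$. A sum of three $d_i$ determines the first three power sums of the indices, and hence their multiset. Consequently, a sum of two $d_i$ also determines its indices.

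Choose a polynomially bounded integer $P>4d_V$ with $\gamma^{P/2}\le(1-\gamma)/20$. The *slot* of node $i$ in round $r\ge0$ is the time $(r-1)P+d_i$. Take the binary past that holds the initial values in the slots of round 0 and is zero elsewhere.

Define $b_1,\dots,b_L$, with $L=3P$, starting from zero. For each edge $l\to i$, put its sign at lag $P+d_i-d_l$; these lags are distinct. Then add $\kappa$ at every lag in $[P,3P]$. We have $|b_j|\le2$, and $b_j=0$ for $j\le P/2$.

We will construct a population with $k_0>1/2$ in which, for some $\delta>0$ and every binary path,
$$F_t/\delta=\sum_{j=1}^Lb_ju_{t-j}-\tfrac52+\xi_t,\qquad|\xi_t|\le\tfrac15. \tag{8}$$

**Simulation.** We claim that every PRM path holds the network's values in the slots, and zeros elsewhere, up to and including the first round in which the outputs fire. We use induction on $t$.

During this period, the window $[t-3P,t-P]$ contains at most $3n_0$ ones, so the $\kappa$ terms contribute at most $1/5$. By (5) and (8), $u_t=1$ exactly when the edge terms sum to at least 3.

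An edge $l\to i$ carries a one from the slot of node $j$ in round $r$ to the time
$$t=rP+d_j+d_i-d_l.$$
The offset from $rP$ lies in $(-P/4,P/2)$, so $t$ determines $r$. There are two cases.

- If $t=rP+d_{i'}$ is a slot, then $\{j,i\}=\{i',l\}$. Since $i\ne l$, we get $j=l$ and $i=i'$. The edge terms are thus exactly the input of node $i'$.
- If $t$ is not a slot, then $l\notin\{i,j\}$. Any other representation has $\{j,i,l'\}=\{j',i',l\}$ as multisets, so $l'=l$ and $\{i',j'\}=\{i,j\}$. At most two edge terms are nonzero, and $u_t=0$.

This proves the claim. If gate 1 never fires, the path is eventually periodic with frequency of ones at most $n_0/P\le1/4$. Hence $\bar\theta\le-1/4$.

If gate 1 first fires in round $r$, the outputs place $n_1$ ones in $[rP,rP+P/4]$. Whenever $[t-3P,t-P]$ contains $n_1$ ones, we have $\sum_jb_ju_{t-j}\ge\kappa n_1-n^2=3$, so $u_t=1$. This covers all $t\in[rP+5P/4,rP+3P]$. Since $n_1<P/4$, it covers all later $t$ by induction. Hence $\bar\theta=1/2$.

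**The population.** Let $\beta_g=g/(200L^3)$ for $g=1,\dots,L$. Solve the Vandermonde system $\sum_gy_g\beta_g^j=b_j$ for $1\le j\le L$, and use its left side to define $b_j$ for $j>L$.

The sequence $b_j$ satisfies a linear recurrence of order $L$ whose coefficients have absolute sum $\eta=\prod_g(1+\beta_g)-1\le1/(100L)$. Therefore
$$\sum_{j>L}|b_j|\le\frac{2L\eta}{1-\eta}\le\frac1{40}.$$

Decrease $\varepsilon$ so that $(1-\varepsilon)s>1/2$. Group 0 has weight $1-\varepsilon$, $\alpha_0=s$ and $\lambda_0=0$. Group $g\ge1$ has weight $\varepsilon/L$ and
$$\alpha_g=\delta Ly_g/\varepsilon,\qquad\lambda_g=\beta_g/(1-|\alpha_g|),\qquad\pi_g=0.$$
Then $k_j=\delta b_j$ for all $j\ge1$. Choose $\pi_0$ so that $c=\frac12\sum_{j\ge1}(1+\gamma^j)k_j-\frac52\delta$. Use the initial state generated by the past chosen above. Then (5) gives (8), with
$$|\xi_t|=\Big|\sum_{j>L}b_ju_{t-j}+\sum_{j\ge1}\gamma^jb_ju_{t+j}\Big|\le\frac2{40}+\frac{2\gamma^{P/2}}{1-\gamma}\le\frac15.$$

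Take a rational $\delta$ so small that all parameters are admissible, $k_0,K>1/2$, $S\le s$, and $|c|,|\bar\pi|\le(1-s)/16$. The $y_g$ have polynomial bit length and all infinite sums above are geometric, so the construction takes polynomial time. Equation (2) now gives the two stated cases. ∎

### A.5 Proof of Theorem 5.4

**Lower bound.** Choose $\pi$ and $\pi'$ so that $c=-c_*$ and $c'=H(1/n)$. Both are admissible because $c_*<(1-S)/2$. We have $\rho(c')-\rho(c)=1/n$, while
$$c'-c\le\sum_{j\ge n}j[j]C_j$$
is exponentially small in $n$. So some $n=O(\log m)$ gives $|\pi-\pi'|\le1/(2m)$.

By induction in (1), equal predictions lead to means that differ by at most $|\pi-\pi'|$. The two experiments can therefore be coupled so that all $m$ outcomes agree with probability at least $1/2$. By (3), the targets differ by at least $\min(K,1-K)/n-O(1/m)$. Any estimator has expected error at least a quarter of this under one of the two hypotheses.

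**Upper bound.** The sequence $C_n$ is a finite combination of exponentials with nonnegative bases, and it is positive. Hence $C_n\ge b^n$ for some $b>0$ and all $n\ge2$.

If $\rho(c')-\rho(c)>1/n$, some multiple of $1/n$ lies strictly between the two values. Its interval has length at least $C_n$, so $c'-c\ge b^n$. It follows that
$$|\rho(c')-\rho(c)|=O\Big(\frac1{\log(1/|c'-c|)}\Big)\qquad\text{as }|c'-c|\to0.$$
By Chebyshev's inequality, the mean of $m$ initial samples is within $m^{-1/4}$ of $\pi$ with probability $1-O(m^{-1/2})$. Substituting it into (3) gives expected error $O(1/\log m)$. ∎
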